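\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{frontmatter}

\title{An optimal linear-time test for a planted community in sparse heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yuan and Wen studied the detection of a planted community in a random graph with $n$ unknown vertex weights. The community contains a fraction $r$ of the vertices and raises the edge intensity from $b/n$ to $a/n$. The power guarantees of their test, and of the later signed-polygon tests, require $a-b\gg\sqrt b/r$. We show that this spectral scale is not the detection boundary of their model. We propose a linear-time test based on degree assortativity. Its null limit is standard normal under weaker conditions than those of the earlier tests, and its power tends to one when $a-b\gg b^{5/6}n^{-1/6}r^{-4/3}$, even for bounded $b$. For $a=O(b)$ and weights of bounded ratio, we prove that the minimax boundary is the smaller of this rate and the scan rate $\sqrt{b\log(1/r)/r}$. When the new rate dominates and $b\to\infty$, we also find the exact limiting power of the best test. It is determined by the Fisher information of the weight distribution, and the proposed test comes arbitrarily close to it without knowing any model parameter.
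\end{abstract}

\end{frontmatter}

\section{Introduction}

A community in a network is a set of vertices that are joined to each other more often than the rest of the network would suggest. Before extracting such a set from data, one should test whether it exists. For an Erd\H{o}s--R\'enyi background, this problem was analysed in \cite{AV14,VA15}, and statistics based on the degrees are very effective there; see also \cite{CK22}. In most real networks the degrees are far from equal even without a community, so the null model should give each vertex its own weight. A scan test for inhomogeneous graphs was developed in \cite{BCHV21}. Yuan and Wen \cite{YW21} gave a polynomial-time test that compares the densities of $3$-cycles and $6$-cycles. They derived its normal limit when the degree parameter $b$ satisfies $1\ll b\ll\sqrt n$.

The strongest guarantees that we know of for polynomial-time tests with unknown weights also come from cycles. Following \cite{GL17}, Jin, Ke and Luo \cite{JKL21} introduced the signed-quadrilateral (SgnQ) test. Jin, Ke, Turner and Zhang \cite{JKTZ23} extended its analysis to small communities. For comparable weights and $b\to\infty$, its power tends to one if $a-b\gg\sqrt b/r$, where $r$ is the fraction of vertices in the community and $a/n$, $b/n$ are the edge intensities inside and outside it. This is the scale at which the community becomes visible in the spectrum. Both papers prove matching lower bounds, statistical in \cite{JKL21} and computational in \cite{JKTZ23}. These bounds use \emph{degree-matched} alternatives, in which the expected degree of a vertex says nothing about its label. The model of \cite{YW21} is not degree-matched, because its labels are drawn independently of the weights. Its degree sequence alone is still of no use, since the unknown weights can imitate it. The weights cannot, however, imitate the correlation between the degrees of \emph{adjacent} vertices.

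In this paper we turn that correlation into a test and improve the main results of \cite{YW21} in three ways. First, the test runs in linear time, and its null limit is standard normal under a condition that allows bounded degrees and heavy-tailed weights. Second, it is consistent when $a-b\gg b^{5/6}n^{-1/6}r^{-4/3}$. For fixed $r$, this is below the spectral scale by the factor $(\sqrt n/b)^{1/3}$, which diverges throughout the range $b\ll\sqrt n$. Third, the result is optimal. We determine the minimax detection boundary and, on its new branch with growing degrees, the exact limiting power. All results are asymptotic, and no numerical study is included.

\section{The Model and Main Results}

We use the model of \cite{YW21}. Let $W=(W_1,\dots,W_n)$ be nonnegative weights, and let $Z_1,\dots,Z_n$ be independent Bernoulli$(r)$ labels. Given $Z$, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent, $A_{ii}=0$, and
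\begin{equation}\label{model}
\PP(A_{ij}=1\mid Z)=W_iW_j\frac{(a-b)Z_iZ_j+b}{n}.
\end{equation}
The parameters may depend on $n$, and the right side is assumed to be at most one for $i\ne j$. The weights are unknown, and the hypotheses are
\[H_0:a=b,\qquad H_1:a>b.\]

Write $\overline W=n^{-1}\sum_iW_i$ and
\begin{gather*}
\eta=\frac{a-b}{b},\qquad \theta_i=W_i\sqrt{b/n},\qquad w_i=W_i/\overline W,\\
\sigma=\sum_i\theta_i,\qquad \rho=\frac1\sigma\sum_i\theta_i^2,\qquad d=\frac{\sigma^2}{n}=b\overline W^2 .
\end{gather*}
The probability in (\ref{model}) is then $\Omega_{ij}=\theta_i\theta_j(1+\eta Z_iZ_j)$, and we use this formula for $i=j$ too. Under $H_0$, the graph has about $\sigma^2/2$ edges and average degree about $d$. We use two conditions.
\begin{itemize}
\item[(A)] $\sigma\to\infty$ and $\rho\to0$.
\item[(B)] $\eta=O(1)$, $\limsup r<1$ and $nr\to\infty$.
\end{itemize}
Since $\rho\le\max_i\theta_i$, condition (A) holds whenever the expected number of edges diverges and $\max_i\theta_i\to0$.

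The test has one tuning parameter, a fixed integer $K\ge1$. Put $\varepsilon=1/(K+1)$ and $\phi(u)=(e^{-u},\dots,e^{-Ku})^\top$. For a probability measure $\nu$ on $(0,\infty)$, define
\[g(\nu)=\int u\,\phi'(u)\,\nu(du),\qquad G(\nu)=\Cov_\nu(\phi)+\varepsilon^2\mathrm{Id}_K .\]
The statistic is computed in three steps.

\emph{Step 1.} Put each vertex in a set $S$ independently with probability $\varepsilon$, and let $R$ be the complement of $S$. For every vertex $i$, let
\[D_i=\sum_{j\in S}A_{ij},\qquad u_i=D_i/\overline D,\qquad\text{where }\overline D=\frac1{|S|}\sum_{j\in S}D_j.\]

\emph{Step 2.} Let $\widehat\nu=|S|^{-1}\sum_{i\in S}u_i\delta_{u_i}$, and let $\widehat\beta$ be the unit vector in the direction of $G(\widehat\nu)^{-1}g(\widehat\nu)$. Give each $i\in R$ the score
\[x_i=\widehat\beta^\top\phi(u_i)+\varepsilon\xi_i,\]
where the $\xi_i$ are independent uniform signs. If $S$ contains no edge, put $x_i=\varepsilon\xi_i$.

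\emph{Step 3.} For $i\in R$ let $e_i=\sum_{j\in R}A_{ij}$. Let $N$ be the number of edges inside $R$, and put
\[\overline x=\frac1{2N}\sum_{i\in R}e_ix_i,\qquad \widehat v=\frac1{2N}\sum_{i\in R}e_i(x_i-\overline x)^2 .\]
The test statistic is
\begin{equation}\label{tstat}
T_n=\frac{1}{\sqrt N\,\widehat v}\sum_{i<j,\ i,j\in R}A_{ij}(x_i-\overline x)(x_j-\overline x),
\end{equation}
with $T_n=0$ if $N=0$ or $\widehat v=0$.

The cost is linear in the number of vertices plus the number of edges. For $K=1$ nothing has to be fitted, and $x_i=-e^{-u_i}+\xi_i/2$.

\begin{Remark}
The ratio $T_n/\sqrt N$ is Newman's assortativity coefficient \cite{N03} of the scores. Newman and Park \cite{NP03} observed that groups can induce degree assortativity. Franke and Wolfe \cite{FW16} proved a normal limit under a rank-one null for the related modularity of a fixed covariate, and a random split of the vertices is used in the goodness-of-fit test of \cite{ZA20}. Step 2 is a ridge version of Cox's estimator \cite{C85} of a score function. The signs $\xi_i$ keep the variance of the scores away from zero.
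\end{Remark}

\subsection{Rationale of the Assortativity Test Statistic}

For a vertex set $R$, write $\sigma_R=\sum_{i\in R}\theta_i$ and $r_R=\sigma_R^{-1}\sum_{i\in R}\theta_iZ_i$.

\begin{Proposition}\label{prop}
For all real $s,z,z'$,
\begin{equation}\label{ident}
(1+\eta s^2)(1+\eta zz')=(1+\eta sz)(1+\eta sz')+\eta(z-s)(z'-s).
\end{equation}
Let $\sigma_R>0$, let $(x_i)_{i\in R}$ be real numbers, and put $y_i=x_i-\mu$, where $\mu$ is chosen so that $\sum_{i,j\in R}\Omega_{ij}y_i=0$. Then
\begin{equation}\label{quad}
\sum_{i,j\in R}\Omega_{ij}y_iy_j=\frac{\eta\sigma_R^2\Gamma^2}{1+\eta r_R^2},\qquad \Gamma=\frac1{\sigma_R}\sum_{i\in R}\theta_i(Z_i-r_R)x_i .
\end{equation}
\end{Proposition}

The left side of (\ref{quad}) is twice the population version of the sum in (\ref{tstat}). Under $H_0$ it vanishes for all weights and all scores. Under $H_1$ it is positive as soon as the scores are correlated with the labels. Membership of the community multiplies an expected degree by about $1+\eta r$, so one expects $|\Gamma|$ to be of order $\eta r^2(1-r)$. The noise in the sum is of order $\sigma$. This suggests the signal-to-noise ratio
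\[\tau_n=\frac{\sigma}{\sqrt2}\,\eta^3r^4(1-r)^2 .\]
We also need the quantity that governs scan tests,
\[\kappa_n=\frac{d\eta^2r}{\log(1/r)} .\]

\subsection{Main Results}

\begin{Theorem}\label{tnull}
Under $H_0$ and (A), $T_n$ converges in law to $N(0,1)$ for every fixed $K$.
\end{Theorem}

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. We reject $H_0$ if $T_n>z_\alpha$. The null conditions of \cite{YW21} imply (A), because they give $\sigma^2\ge\|\theta\|_2^2\to\infty$ and $\max_i\theta_i^2\le(b/n)\|W\|_{12}^2\to0$. The null conditions of \cite{JKL21} include $\|\theta\|_2\to\infty$ and $\max_i\theta_i\to0$, so they imply (A) as well.

The power depends on the size-biased weight distribution $\nu_n=n^{-1}\sum_iw_i\delta_{w_i}$. Define
\[I_K(\nu)=g(\nu)^\top G(\nu)^{-1}g(\nu),\qquad I(\nu)=\sup_f\int\{2uf'(u)-f(u)^2\}\,\nu(du),\]
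where $f$ ranges over the continuously differentiable functions with compact support in $(0,\infty)$. Thus $I(\nu)$ is the Fisher information for location of $\log u$ under $\nu$, in Huber's variational form \cite{H64}.

\begin{Theorem}\label{tpower}
Suppose that $H_1$, (A) and (B) hold.
\begin{itemize}
\item[(i)] Let $K=1$. Suppose that $\liminf d>0$ and that, for a constant $c_0>0$, at least $c_0n$ vertices have $w_i\ge c_0$. If $\tau_n\to\infty$, then $T_n\to\infty$ in probability.
\item[(ii)] Suppose that $d\to\infty$, that $\nu_n$ converges weakly to a probability measure $\nu$ on $(0,\infty)$, and that $\tau_n\to\tau\in(0,\infty)$. Then, for every fixed $K$,
\[T_n\longrightarrow N\big((1-\varepsilon)\tau I_K(\nu),\,1\big)\quad\text{in law}.\]
\end{itemize}
Moreover, for every $\nu$, the sequence $I_K(\nu)$ is nondecreasing and $\lim_KI_K(\nu)\ge I(\nu)$.
\end{Theorem}

As $K$ increases, the limiting power in (ii) therefore tends to at least $\Phi(\tau I(\nu)-z_\alpha)$. The next theorem shows that this cannot be improved, even with unlimited computation and with knowledge of the weight distribution and of $a,b,r$.

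For a positive random variable $W_1$ with finite mean, let $\nu$ be the size-biased law of $W_1/\E W_1$. We call $W_1$ \emph{regular} if $\log u$ has, under $\nu$, a density $q=\psi^4$, where $\psi\ge0$ is Lipschitz with compact support. Integration by parts, and the density of smooth functions in $L^2(q)$, then give $I(\nu)=\int_{q>0}(q')^2/q<\infty$. For independent copies of $W_1$, the measures $\nu_n$ converge weakly to $\nu$ almost surely. Tests are allowed to be randomized.

\begin{Theorem}\label{tlower}
Let the weights under $H_1$ be independent copies of a fixed regular variable $W_1$, independent of $Z$. Assume (B), $nb\to\infty$, $b=o(n)$, and that almost surely $\tau_n\to\tau\in[0,\infty)$ and $\kappa_n\to0$. Fix $\gamma>0$. Let $\varphi_n$ be tests with asymptotic size at most $\alpha$, uniformly over the null models with the same $b$ whose weights lie within $\gamma$ of the support of $W_1$ and have average within $\gamma$ of $\E W_1$. Then the power, averaged over the weights, satisfies
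\[\limsup_n\E_{H_1}\varphi_n\le\Phi\big(\tau I(\nu)-z_\alpha\big).\]
\end{Theorem}

Together these results solve the minimax problem. Fix $\ell>0$ and let
\[\mathcal W_n=\big\{W:\ 1\le\overline W\le2,\ \max_iW_i\le e^{\ell}\min_iW_i\big\}.\]
Given $a>b$ and $r$, let $\mathcal P_n$ be the supremum of $\inf_{W\in\mathcal W_n}\E_{H_1}\varphi$ over all tests $\varphi$ with $\sup_{W\in\mathcal W_n}\E_{H_0}\varphi\le\alpha$. The values of $\tau_n$ and $\kappa_n$ at $\overline W=1$ are
\[\tau_n^*=\frac{\sqrt n\,(a-b)^3r^4(1-r)^2}{\sqrt2\,b^{5/2}},\qquad \kappa_n^*=\frac{(a-b)^2r}{b\log(1/r)} .\]

\begin{Theorem}\label{tminimax}
Assume (B), $\liminf b>0$ and $b=o(n)$.
\begin{itemize}
\item[(i)] If $\max(\tau_n^*,\kappa_n^*)\to0$, then $\mathcal P_n\to\alpha$.
\item[(ii)] If $\max(\tau_n^*,\kappa_n^*)\to\infty$, then $\mathcal P_n\to1$.
\item[(iii)] If $b\to\infty$, $\kappa_n^*\to0$ and $\tau_n^*\to\tau\in(0,\infty)$, then
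\[\mathcal P_n\longrightarrow\Phi\Big(\frac{4\pi^2\tau}{\ell^2}-z_\alpha\Big).\]
The limiting worst-case power of the test $T_n>z_\alpha$ tends to this value as $K\to\infty$.
\end{itemize}
\end{Theorem}

In the range $a=O(b)$, the detection boundary is thus
\[a-b\asymp\min\bigg\{\frac{b^{5/6}}{n^{1/6}r^{4/3}},\ \sqrt{\frac{b\log(1/r)}{r}}\bigg\}.\]
If $r$ is fixed and $1\ll b\ll\sqrt n$, then $\tau_n^*=O(1)$ implies $\kappa_n^*\to0$. So part (iii) covers the whole sparsity range of \cite{YW21}.

\begin{Remark}
The second term of the boundary is attained by an exhaustive scan. Up to a logarithm it is the rate of the signed scan test of \cite{JKTZ23}, and we prove it only to complete the boundary. We do not claim that it is attainable in polynomial time when $r\to0$. In denser graphs, for instance when $b\gg\sqrt n$, the SgnQ condition is weaker than $\tau_n\to\infty$. Running both tests at level $\alpha/2$ gives a polynomial-time test with both guarantees, wherever both are valid.
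\end{Remark}

\begin{Remark}
For $a\asymp b$ and $\|W\|_2^2\asymp n$, the noncentrality $\lambda_n$ in the power theorem of \cite{YW21} is of order $\{r(a-b)/\sqrt b\}^3$, and our comparisons refer to it. That theorem also lists the simplified condition $r^2(a-b)\to\infty$. The two agree when $a-b\asymp b$. In general the simplified condition is not sufficient for any test, as Theorem \ref{tminimax}(i) shows with $r=1/2$, $b=n^{2/5}$ and $a-b=\log n$.
\end{Remark}

\subsection{An example}

Take $W_i=i/n$, the example of \cite{YW21}. Then $d\sim b/4$ and at least half of the vertices have $w_i\ge1$. Theorems \ref{tnull} and \ref{tpower}(i) apply whenever $\liminf b>0$ and $b=o(n)$. Table \ref{tab} compares the sufficient conditions for power tending to one. In the first row the detectable difference $a-b$ tends to zero. In the last row the detectable community is smaller than before by a power of $n$.

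\begin{table}[ht]
\caption{Sufficient conditions for consistency when $W_i=i/n$ and $a=O(b)$.}\label{tab}
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Setting & Cycle tests \cite{YW21,JKL21,JKTZ23} & $T_n$ with $K=1$\\
\hline\hline
$r$ and $b$ fixed & not covered & $a-b\gg n^{-1/6}$\\
$r$ fixed, $b=n^x$, $0<x<\frac12$ & $a-b\gg n^{x/2}$ & $a-b\gg n^{(5x-1)/6}$\\
$a=2b$, $b=\log n$ & $nr\gg n(\log n)^{-1/2}$ & $nr\gg n^{7/8}(\log n)^{-1/8}$\\
\hline
\end{tabular}
\end{table}

\section{Proof of Main Results}

The letters $c,C$ denote positive constants that do not depend on $n$. They may depend on $K$ and on the constants in the assumptions.

\subsection{Proof of Proposition \ref{prop}}

Both sides of (\ref{ident}) expand to $1+\eta s^2+\eta zz'+\eta^2s^2zz'$. Next, $\sum_{j\in R}\Omega_{ij}=\sigma_R\theta_i(1+\eta r_RZ_i)$, so the choice of $\mu$ gives $\sum_{i\in R}\theta_i(1+\eta r_RZ_i)y_i=0$. Apply (\ref{ident}) with $(s,z,z')=(r_R,Z_i,Z_j)$, multiply by $\theta_i\theta_jy_iy_j$ and sum over $i,j\in R$. The first term on the right contributes zero. The second contributes $\eta\{\sum_{i\in R}\theta_i(Z_i-r_R)y_i\}^2$. Here $y_i$ may be replaced by $x_i$, because $\sum_{i\in R}\theta_i(Z_i-r_R)=0$.
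\qed

\subsection{Proof of Theorem \ref{tnull}}

We treat both hypotheses at once, assuming (A) and $0\le\eta\le C$. Then
\begin{equation}\label{sums}
\sum_i\Omega_{ii}=o(\sigma),\qquad\sum_{i,j}\Omega_{ij}^2=o(\sigma^2),\qquad\sum_{i,j}\Omega_{ij}=O(\sigma^2).
\end{equation}
Also $\sum_i(w_i/n)^2=\rho/\sigma\to0$, and hence $\max_iw_i/n\to0$. By Chebyshev's inequality, for bounded deterministic numbers $f_i$,
\begin{equation}\label{split}
\frac1n\sum_{i\in S}w_if_i=\frac\varepsilon n\sum_{i=1}^nw_if_i+o_p(1).
\end{equation}
The same holds for $R$ with $1-\varepsilon$ in place of $\varepsilon$. In particular, $\sigma_S/\sigma\to\varepsilon$ and $\sigma_R/\sigma\to1-\varepsilon$ in probability.

Let $t_R=1+\eta r_R^2$, and define probability weights on $R$ by
\[\omega_i=\frac{\theta_i(1+\eta r_RZ_i)}{\sigma_Rt_R}.\]
The centre in Proposition \ref{prop} is $\mu=\sum_{i\in R}\omega_ix_i$. Put $y_i=x_i-\mu$ and $v=\sum_{i\in R}\omega_iy_i^2$. Theorem \ref{tnull} is the case $\eta=0$ of the following lemma.

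\begin{Lemma}\label{lclt}
Under (A) and $0\le\eta\le C$,
\begin{equation}\label{vform}
v=\Var_\omega\big(\widehat\beta^\top\phi(u_i)\big)+\varepsilon^2+o_p(1)
\end{equation}
and
\begin{equation}\label{expand}
T_n=(1+o_p(1))(\Lambda_n+Y_n),\qquad\Lambda_n=\frac{\eta\sigma_R\Gamma^2}{\sqrt2\,t_R^{3/2}v},
\end{equation}
where $Y_n=O_p(1)$. If $\eta r\to0$, then $Y_n$ converges in law to $N(0,1)$.
\end{Lemma}

\noindent\textit{Proof.}
All sums in this proof are over $R$. The numbers $f_i=x_i-\varepsilon\xi_i$ are bounded by $\sqrt K$, and the signs are independent of $(\omega_i,f_i)_{i\in R}$. Since $\sum\omega_i^2=o_p(1)$, both $\sum\omega_i\xi_i$ and $\sum\omega_if_i\xi_i$ are $o_p(1)$. This proves (\ref{vform}). In particular, $\varepsilon^2/2\le v\le C$ with probability tending to one.

Let $\mathcal F$ be generated by $S$, $Z$, the signs, and all $A_{ij}$ with at least one index in $S$. The scores are $\mathcal F$-measurable. Given $\mathcal F$, the entries $A_{ij}$ with $i<j$ in $R$ are independent Bernoulli$(\Omega_{ij})$ variables. Put $N_*=\sigma_R^2t_R/2$. For bounded $\mathcal F$-measurable $s_i$, the conditional mean and variance of $\sum e_is_i=\sum_{i<j}A_{ij}(s_i+s_j)$, together with (\ref{sums}), give
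\[\sum e_is_i=2N_*\sum\omega_is_i+O_p(\sigma).\]
Taking $s_i=1$, $y_i$ and $y_i^2$ in turn, we get
\[N=N_*(1+o_p(1)),\qquad\overline x-\mu=O_p(1/\sigma),\qquad\widehat v=v+o_p(1).\]

Let $Q_n=\sum_{i<j}A_{ij}y_iy_j$. The sum in (\ref{tstat}) equals $Q_n-N(\overline x-\mu)^2=Q_n+O_p(1)$. By (\ref{quad}) and (\ref{sums}),
\begin{align*}
\E(Q_n\mid\mathcal F)&=\frac{\eta\sigma_R^2\Gamma^2}{2t_R}+o(\sigma),\\
\Var(Q_n\mid\mathcal F)&=\frac12\Big(\sum\theta_iy_i^2\Big)^2+\frac\eta2\Big(\sum\theta_iZ_iy_i^2\Big)^2+o(\sigma^2)=O(\sigma^2).
\end{align*}
This proves (\ref{expand}) with
\[Y_n=\frac{Q_n-\E(Q_n\mid\mathcal F)}{\sqrt{N_*}\,v}+o_p(1)=O_p(1).\]

Suppose that $\eta r\to0$. Since $\E(r_R\mid S)=r$, we have $\eta r_R=o_p(1)$. Hence $\omega_i=(1+o_p(1))\theta_i/\sigma_R$ uniformly in $i$, and $\Var(Q_n\mid\mathcal F)=N_*v^2(1+o_p(1))$. Given $\mathcal F$, the summands of $Q_n$ are independent and uniformly bounded, and their total variance diverges in probability. The Berry--Esseen theorem, applied conditionally, gives the normal limit.
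\qed

\subsection{Proof of Theorem \ref{tpower}}

In both parts $\tau_n$ is bounded away from zero, and hence so is $\sigma r$. Computing variances given $S$ shows that $r_S-r$ and $r_R-r$ are $O_p(\sqrt{r\rho/\sigma})$, which is $o_p(r)$. Given $S$ and $Z$, the variable $|S|\overline D$ has mean $\sigma_S^2(1+\eta r_S^2)+o(\sigma)$ and variance $O(\sigma^2)$. Therefore
\begin{equation}\label{dbar}
\overline D=\varepsilon d(1+\eta r^2)(1+o_p(1)),\qquad\frac1n\sum_{j\in S}w_jZ_j=\varepsilon r(1+o_p(1)).
\end{equation}
We may thus work on the event $\overline D>0$.

We first expand $\Gamma$. Let $\mathcal G$ be generated by $S$, the labels in $S$ and the edges inside $S$. Then $\overline D$ and $\widehat\beta$ are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(Z_i,x_i)$, $i\in R$, are independent. For $i\in R$ put
\[M_i=\E\{\phi(u_i)\mid\mathcal G,Z_i=1\}-\E\{\phi(u_i)\mid\mathcal G,Z_i=0\}.\]
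Given $\mathcal G$, the variable $(Z_i-r)x_i$ has mean $r(1-r)\widehat\beta^\top M_i$ and variance at most $Cr$. So $\sigma_R^{-1}\sum_{i\in R}\theta_i(Z_i-r)x_i$ differs from its conditional mean by $O_p(\sqrt{r\rho/\sigma})$. It differs from $\Gamma$ by at most $C|r_R-r|$, which has the same order. Since $\eta r\rho\to0$,
\begin{equation}\label{gamma}
\sqrt{\sigma\eta}\,\Gamma=(\sqrt2\,\tau_n)^{1/2}\sum_{i\in R}\frac{\theta_i}{\sigma_R}\,\frac{\widehat\beta^\top M_i}{\eta r}+o_p(1).
\end{equation}

Let $\gamma_k=d(1-e^{-k/\overline D})$ for $1\le k\le K$. As $\theta_i\theta_l=dw_iw_l/n$, for $z\in\{0,1\}$ we have
\[\E(e^{-ku_i}\mid\mathcal G,Z_i=z)=\prod_{l\in S}\Big\{1-\gamma_kw_i\frac{w_l}{n}(1+\eta zZ_l)\Big\}.\]
The right side is a polynomial in $z$ whose factors lie in $[0,1]$ for $z\in[0,1]$. Integrating its derivative shows that the $k$th coordinate of $M_i$ is
\begin{equation}\label{mik}
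\begin{gathered}
M_{ik}=-\eta\gamma_kw_i\sum_{j\in S}\frac{w_jZ_j}{n}\,\Pi_{ijk},\\
\Pi_{ijk}=\int_0^1\prod_{l\in S\setminus\{j\}}\Big\{1-\gamma_kw_i\frac{w_l}{n}(1+\eta zZ_l)\Big\}\,dz .
\end{gathered}
\end{equation}

\medskip
\noindent{\bf Part (i).}
Here $\widehat\beta=-1$, and $M_{i1}\le0$ for all $i\in R$. Let $J=\{i:c_0\le w_i\le2/c_0\}$. At most $c_0n/2$ vertices have $w_i>2/c_0$, so $n^{-1}\sum_{i\in J}w_i\ge c_0^2/2$. The following statements hold with probability tending to one.

By (\ref{split}), $\sum_{i\in J\cap R}\theta_i/\sigma_R\ge c$. We have $d/(1+\overline D)\le\gamma_1\le d/\overline D$, so (\ref{dbar}) and $\liminf d>0$ give $c\le\gamma_1\le C$. For $i\in J\cap R$, each term subtracted from one in $\Pi_{ij1}$ is at most $1/2$, and the sum of these terms is at most $C$. Hence $\Pi_{ij1}\ge e^{-2C}$, and (\ref{dbar}) and (\ref{mik}) give $-M_{i1}\ge c\eta r$.

Now (\ref{gamma}) yields $\sigma\eta\Gamma^2\ge c\tau_n$, so $\Lambda_n\ge c\tau_n$. Lemma \ref{lclt} shows that $T_n\to\infty$ in probability.

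\medskip
\noindent{\bf Part (ii).}
Since $(\eta r)^4\le C\tau_n/\sigma$, we have $\eta r\to0$. By (\ref{dbar}) and $d\to\infty$, $\gamma_k\to k/\varepsilon$ in probability. Also, uniformly in $j$ and $z$,
\[\sum_{l\in S\setminus\{j\}}\frac{w_l}n(1+\eta zZ_l)=\varepsilon+o_p(1).\]
Fix $B<\infty$. As $\max_lw_l/n\to0$, we get $\Pi_{ijk}=e^{-kw_i}+o_p(1)$ uniformly over $j$ and over $i$ with $w_i\le B$. The inequality $1-y\le e^{-y}$ gives $\Pi_{ijk}\le e^{-kw_i/2}$ for all $i$ and $j$, with probability tending to one. Since $we^{-kw/2}\to0$ as $w\to\infty$, letting $B\to\infty$ in (\ref{mik}) gives
\[\max_{i\in R}\Big\|\frac{M_i}{\eta r}-w_i\phi'(w_i)\Big\|=o_p(1).\]
The function $u\phi'(u)$ is bounded and continuous. So (\ref{split}), (\ref{gamma}) and $\nu_n\to\nu$ imply
\begin{equation}\label{gamma2}
\sigma\eta\Gamma^2=\sqrt2\,\tau\,\{\widehat\beta^\top g(\nu)\}^2+o_p(1).
\end{equation}

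It remains to find the limits of $\widehat\beta$ and $v$. Given $S$ and $Z$, the degree $D_i$ has variance at most $Cdw_i$ and mean
\[dw_i\frac{\sigma_S}{\sigma}(1+\eta r_SZ_i)-\Omega_{ii}1\{i\in S\}.\]
We have $n^{-1}\sum_i\sqrt{w_i}\le1$ and $d\to\infty$. With (\ref{sums}) and (\ref{dbar}), this gives $n^{-1}\sum_i|u_i-w_i|=o_p(1)$. For a bounded Lipschitz function $f$ and any $B$,
\[\frac1n\sum_iw_i|f(u_i)-f(w_i)|\le\frac{CB}{n}\sum_i|u_i-w_i|+C\nu_n((B,\infty)).\]
The left side is therefore $o_p(1)$, by tightness of $(\nu_n)$. Using (\ref{split}), we conclude that $\int f\,d\widehat\nu$ and $\sum_{i\in R}\omega_if(u_i)$ both tend to $\int f\,d\nu$ in probability.

Apply this to the functions $e^{-ku}$ and $ue^{-ku}$ with $k\le2K$. As $g(\nu)\ne0$, the vector $\widehat\beta$ tends in probability to the unit vector $\beta$ in the direction of $G(\nu)^{-1}g(\nu)$. By (\ref{vform}), $v\to\beta^\top G(\nu)\beta$. Hence (\ref{gamma2}) gives
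\[\Lambda_n\to(1-\varepsilon)\tau\,\frac{\{\beta^\top g(\nu)\}^2}{\beta^\top G(\nu)\beta}=(1-\varepsilon)\tau I_K(\nu)\]
in probability, and Lemma \ref{lclt} proves (ii).

\medskip
\noindent{\bf The limit of $I_K$.}
With $f_\beta=\beta^\top\phi$,
\[I_K(\nu)=\max_{\beta\in\mathbb R^K}\Big\{2\int uf_\beta'\,d\nu-\Var_\nu(f_\beta)-\frac{\|\beta\|^2}{(K+1)^2}\Big\}.\]
This is nondecreasing in $K$. Its limit is at least $\int(2uf'-f^2)\,d\nu$ for every polynomial $f$ in $e^{-u}$. Any $f$ in the definition of $I(\nu)$ has the form $F(e^{-u})$ with $F\in C^1[0,1]$, and then $uf'(u)=-ue^{-u}F'(e^{-u})$. Approximating $F$ by polynomials in $C^1[0,1]$ approximates $f$ and $uf'$ uniformly. So the limit is at least $I(\nu)$.
\qed

\subsection{Proof of Theorem \ref{tlower}}

As in the degree matching of \cite{JKL21}, we absorb the effect of the labels on the degrees into new weights $V$. In the present model, $V$ keeps a little information about the labels. We reveal $V$ and show that this information determines the likelihood ratio. The last step uses a truncated second moment, a method applied to planted subgraphs in \cite{AV14}.

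Rescaling $W$, $a$ and $b$, we may assume $\E W_1=1$. Put $p=b/n$, $t=1+\eta r^2$ and $\lambda=\tau I(\nu)$. The assumptions give
\[p\to0,\qquad\sqrt{nb/2}\,\eta^3r^4(1-r)^2\to\tau,\qquad\frac{b\eta^2r}{\log(1/r)}\to0,\]
and hence $\eta r\to0$. Define
\[V_i=\frac{W_i(1+\eta rZ_i)}{\sqrt t},\qquad U_i=\frac{Z_i-r}{1+\eta rZ_i},\qquad h_i=\E(U_i\mid V_i).\]
The pairs $(V_i,U_i)$ are independent and identically distributed, with $|U_i|\le1$ and $1/B\le V_i\le B$ for a constant $B$. By (\ref{ident}) with $s=r$, the edge probabilities under $H_1$ are
\[p_{ij}(1+\eta U_iU_j),\qquad\text{where }p_{ij}=pV_iV_j .\]
Let $\mathbb Q$ be the null model with weights $V$. Since $V_i/W_i\to1$ uniformly, $\mathbb Q$ is one of the null models in the theorem with probability tending to one.

\medskip
\noindent{\bf Step 1: moments of $h_1$.}
We claim that
\begin{equation}\label{hmom}
\E(V_1h_1^2)=\eta^2r^4(1-r)^2\{I(\nu)+o(1)\},\qquad\E|h_1|^3=o(\eta^2r^4).
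\end{equation}
Tilt the law of $(W_1,Z_1)$ by $V_1/\E V_1=W_1(1+\eta rZ_1)/t$. This does not change conditional expectations given $V_1$. Under the tilted law, $\log W_1$ has density $q$ and is independent of $Z_1$, which is Bernoulli with mean $\tilde r=r(1+\eta r)/t$.

Let $\Delta=\log(1+\eta r)$ and $q_\Delta=q(\cdot-\Delta)$. Then $X=\log(\sqrt t\,V_1)$ has tilted density $\bar q=(1-\tilde r)q+\tilde rq_\Delta$. Since $U_1=t(Z_1-\tilde r)/(1+\eta r)$, Bayes' formula gives $h_1=h(X)$, where
\[h=\frac{r(1-r)}{t}\,\frac{q_\Delta-q}{\bar q}.\]

On $\{\psi\ge\Delta\}$, the Lipschitz property gives $cq\le\bar q\le Cq$ and $|q_\Delta-q|\le C\Delta\psi^3$. So $\Delta^{-2}(q_\Delta-q)^2/\bar q\le C\psi^2$ there. By dominated convergence, the integral of this function over $\{\psi\ge\Delta\}$ tends to $I(\nu)$. On the same set, $|h|^3\bar q\le Cr^3\Delta^3\psi$.

On $\{\psi<\Delta\}$, both $q$ and $q_\Delta$ are at most $C\Delta^4$, and they vanish outside a fixed bounded set. Since $\bar q\ge cr\max(q,q_\Delta)$, $|h|\le1$ and $\Delta\le Cr$, on this set
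\[|h|^3\bar q\le h^2\bar q\le Cr\Delta^4\le Cr^2\Delta^3 .\]
As $\Delta\sim\eta r\to0$, $t\to1$ and $V_1\ge1/B$, the claim (\ref{hmom}) follows.

Put $J_n=\eta\sqrt{p/2}\sum_iV_ih_i^2$, $H=\sum_ih_i^2$ and $\mathcal E=\{\sum_iZ_i\le2nr\}$. By (\ref{hmom}), $\E J_n\to\lambda$, and $\Var J_n\le C\sqrt p\,\E J_n\to0$. Together with Markov's inequality and $nr\to\infty$, this gives, in probability,
\begin{equation}\label{good}
J_n\to\lambda,\quad\eta\sqrt p\sum_i|h_i|^3\to0,\quad\frac{H}{nr^2}\to0,\quad\PP(\mathcal E^c\mid V)\to0 .
\end{equation}
By the subsequence principle and Fatou's lemma, it suffices to bound the power given $V$ along a deterministic sequence of vectors $V$ for which (\ref{good}) holds and $\limsup\E_{\mathbb Q}\varphi_n\le\alpha$. Fix such a sequence. From now on the $U_i$ are independent with means $h_i$, and $\mathcal E$ is an event determined by $U$. Note that $\eta\sqrt p\,H=O(1)$.

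\medskip
\noindent{\bf Step 2: the likelihood ratio at the conditional mean.}
For $u\in[-1,1]^n$ define
\[L_u=\prod_{i<j}\Big(1+\eta u_iu_j\frac{A_{ij}-p_{ij}}{1-p_{ij}}\Big),\qquad o_{ij}=\frac{p_{ij}}{1-p_{ij}}.\]
The likelihood ratio of $H_1$ given $V$ with respect to $\mathbb Q$ is $L=\E_UL_U$. The variable $L_h$ is also a likelihood ratio, because $p_{ij}(1+\eta h_ih_j)$ is the mean of an edge probability. By independence,
\begin{equation}\label{inner}
\E_{\mathbb Q}L_uL_{u'}=\prod_{i<j}(1+\eta^2o_{ij}u_iu_i'u_ju_j').
\end{equation}
Since $\eta^2pH\to0$,
\begin{equation}\label{lam2}
\eta^2\sum_{i<j}o_{ij}h_i^2h_j^2=(1+O(p))\{J_n^2+O(\eta^2pH)\}\to\lambda^2 .
\end{equation}

Write $L_h=\prod_{i<j}(1+\zeta_{ij})$. Under $\mathbb Q$ the $\zeta_{ij}$ are independent and centred. By (\ref{lam2}) and (\ref{good}),
\[\sum\E\zeta_{ij}^2\to\lambda^2,\qquad\sum\E|\zeta_{ij}|^3\le C\eta^3p\Big(\sum_i|h_i|^3\Big)^2\to0 .\]
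Lyapunov's theorem gives $\sum\zeta_{ij}\to N(0,\lambda^2)$. Also $\sum|\zeta_{ij}|^3\to0$ in probability, and truncation at $|\zeta_{ij}|=1$ gives $\sum\zeta_{ij}^2\to\lambda^2$ in probability. Expanding the logarithm, we obtain under $\mathbb Q$
\begin{equation}\label{lan}
\log L_h\longrightarrow N(-\lambda^2/2,\lambda^2)\quad\text{in law}.
\end{equation}

\medskip
\noindent{\bf Step 3: $L$ is close to $L_h$.}
Let $\widetilde L=\E_U(1_{\mathcal E}L_U)$, so that $\E_{\mathbb Q}|L-\widetilde L|=\PP(\mathcal E^c\mid V)\to0$. We prove that
\begin{equation}\label{three}
\E_{\mathbb Q}L_h^2\le e^{\lambda^2}+o(1),\quad\E_{\mathbb Q}\widetilde LL_h\ge e^{\lambda^2}-o(1),\quad\E_{\mathbb Q}\widetilde L^2\le e^{\lambda^2}+o(1).
\end{equation}
These bounds imply $\E_{\mathbb Q}(\widetilde L-L_h)^2\to0$, and hence $\E_{\mathbb Q}|L-L_h|\to0$. The first bound follows from (\ref{inner}) and (\ref{lam2}).

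For the second, let $F=\eta^2\sum_{i<j}o_{ij}h_ih_jU_iU_j$. Its mean tends to $\lambda^2$ by (\ref{lam2}). Splitting $F-\E F$ into its linear and quadratic parts in the variables $U_i-h_i$ gives
\[\Var F\le C\eta^4p^2(H^3+H^2)\to0 .\]
The squares of the summands of $F$ add up to at most $C\eta^4p^2H^2\to0$. So the product in (\ref{inner}) with $(u,u')=(U,h)$ tends to $e^{\lambda^2}$ in probability. It is nonnegative and $1_{\mathcal E}\to1$ in probability, so Fatou's lemma gives the second bound.

For the third, let $U'$ be an independent copy of $U$. Put $s=pB^2\to0$ and
\[X_k=\sum_i(V_i/B)^kU_iU_i',\qquad m_k=\E X_k=\sum_i(V_i/B)^kh_i^2\le m_1 .\]
Using (\ref{inner}) and $o_{ij}=\sum_{k\ge1}p_{ij}^k$, and adding the nonnegative diagonal terms, we get
\[\E_{\mathbb Q}\widetilde L^2\le\E\Big[1_{\mathcal E}\exp\Big(\frac{\eta^2}{2}\sum_{k\ge1}s^kX_k^2\Big)\Big].\]
Fix $\delta>0$ and use $X_k^2\le(1+\delta)m_k^2+(1+1/\delta)(X_k-m_k)^2$. We have $\frac{\eta^2}2\sum_ks^km_k^2\le J_n^2/(1-s)$. Jensen's inequality with the weights $(1-s)s^{k-1}$ then gives
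\begin{equation}\label{second}
\E_{\mathbb Q}\widetilde L^2\le\exp\Big(\frac{(1+\delta)J_n^2}{1-s}\Big)\sup_k\E\big[1_{\mathcal E}e^{c_n(X_k-m_k)^2}\big],
\end{equation}
where $c_n=(1+1/\delta)\eta^2s/\{2(1-s)\}$.

The variable $U_i$ takes the two values $-r$ and $u_+=(1-r)/(1+\eta r)$. Hence $U_i^2=(u_+-r)U_i+ru_+$, and $\E U_i^2\le|h_i|+r$. For large $n$ we have $H\le nr^2$, so
\[\Var X_k\le\sum_i(\E U_i^2)^2\le4nr^2 .\]
Since $|U_i|\le r+Z_i$ and $m_k\le H$, we also have $|X_k-m_k|\le4nr$ on $\mathcal E$.

By Bennett's inequality, a sum of independent centred variables bounded by $2$, with variance at most $v_0$, exceeds $x$ in absolute value with probability at most $2\exp\{-\frac x4\log(1+2x/v_0)\}$. Take $v_0=4nr^2$. For $0\le x\le4nr$, concavity gives $\log(1+2x/v_0)\ge\frac{x}{4nr}\log(1+2/r)$. Therefore, for all $x\ge0$ and all $k$,
\[\PP(\mathcal E,\ |X_k-m_k|>x)\le2e^{-c_n'x^2},\qquad c_n'=\frac{\log(1/r)}{16nr}.\]
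For fixed $\delta$, $c_n/c_n'=O\big(b\eta^2r/\log(1/r)\big)\to0$. The supremum in (\ref{second}) is thus at most
\[1+\int_0^\infty4c_nx\,e^{-(c_n'-c_n)x^2}dx=1+\frac{2c_n}{c_n'-c_n}\to1 .\]
Letting $\delta\to0$ completes the proof of (\ref{three}).

\medskip
\noindent{\bf Step 4: the power.}
For every $y>0$,
\[\E_{\mathbb Q}\varphi_nL\le y\,\E_{\mathbb Q}\varphi_n+\E_{\mathbb Q}(L_h-y)_++o(1).\]
Let $Y$ be standard normal. By (\ref{lan}),
\[\E_{\mathbb Q}(L_h-y)_+=1-\E_{\mathbb Q}\min(L_h,y)\to\E(e^{\lambda Y-\lambda^2/2}-y)_+ .\]
For $y=e^{\lambda z_\alpha-\lambda^2/2}$, this limit equals $\Phi(\lambda-z_\alpha)-y\alpha$. Hence $\limsup\E_{\mathbb Q}\varphi_nL\le\Phi(\lambda-z_\alpha)$.
\qed

\subsection{Proof of Theorem \ref{tminimax}}

Every sequence $W\in\mathcal W_n$ satisfies (A), $e^{-\ell}\le w_i\le e^\ell$, $d\ge b$ and $\tau_n=\overline W\tau_n^*$. Theorems \ref{tnull} and \ref{tpower}(i) apply along any such sequence or subsequence, so their conclusions are uniform over $\mathcal W_n$. In particular, for $\alpha'<\alpha$ the test $T_n>z_{\alpha'}$ eventually has size at most $\alpha$. Letting $\alpha'\uparrow\alpha$, we may use the test $T_n>z_\alpha$ to bound $\liminf\mathcal P_n$ from below.

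\medskip
\noindent{\bf Upper bounds in (i) and (iii).}
Put $\tau=0$ in case (i). Fix $\ell'\in(0,\ell)$ and $\delta\in(0,1)$. Let $\chi(x)=\cos(\pi x/\ell')$ for $|x|\le\ell'/2$, and $\chi(x)=0$ otherwise. Let $\psi$ be the multiple of $\chi/\sqrt{\chi+\delta}$ for which $q=\psi^4$ is a density. Then $\psi$ is Lipschitz. As $\delta\to0$, dominated convergence gives
\[\int\frac{(q')^2}{q}=4\int\{(\psi^2)'\}^2\longrightarrow\frac{4\int(\chi')^2}{\int\chi^2}=\frac{4\pi^2}{\ell'^2}.\]
The limiting density, proportional to $\chi^2$, is the classical minimizer of Fisher information on an interval \cite{H74,B81}.

Translate $q$ so that $\int e^{-x}q(x)\,dx=1$. Let $W_1=(1+\delta)e^{X}$, where $X$ has density $e^{-x}q(x)$. Then $W_1$ is regular with density $q$, and $\E W_1=1+\delta$. For small $\gamma$, all null weight vectors in Theorem \ref{tlower} belong to $\mathcal W_n$. A sample of $n$ copies of $W_1$ also belongs to $\mathcal W_n$ with probability tending to one. Hence
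\[\limsup\mathcal P_n\le\Phi\Big(\tau\int\frac{(q')^2}{q}-z_\alpha\Big).\]
Now let $\delta\to0$ and $\ell'\to\ell$. Since the constant test gives $\mathcal P_n\ge\alpha$, this proves (i) and the upper bound in (iii).

\medskip
\noindent{\bf Lower bound in (iii).}
Let $\mathcal N$ be the set of probability measures on $[e^{-\ell},e^\ell]$ whose support lies in some interval $[u_0e^{-\ell/2},u_0e^{\ell/2}]$. This set is weakly compact and contains every $\nu_n$. For $\nu\in\mathcal N$ and $0<s<2\pi/\ell$, the function
\[f(u)=s\tan\Big(\frac s2\log\frac u{u_0}\Big)\]
satisfies $2uf'-f^2=s^2$ on that interval. It extends to a continuously differentiable function with compact support in $(0,\infty)$. Hence $I(\nu)\ge4\pi^2/\ell^2$.

Each $I_K$ is weakly continuous. For $y<4\pi^2/\ell^2$, the compact sets $\{\nu\in\mathcal N:I_K(\nu)\le y\}$ decrease to the empty set by Theorem \ref{tpower}, so they are empty for all large $K$. Any subsequence of weight vectors in $\mathcal W_n$ has a further subsequence along which $\nu_n$ and $\overline W\ge1$ converge. By Theorem \ref{tpower}(ii), for large $K$ the worst-case power of $T_n>z_\alpha$ therefore has lower limit at least $\Phi((1-\varepsilon)\tau y-z_\alpha)$. Letting $K\to\infty$ and then $y\uparrow4\pi^2/\ell^2$ proves (iii).

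\medskip
\noindent{\bf Part (ii).}
Along the indices $n$ with $\tau_n^*\ge\kappa_n^*$, use Theorem \ref{tpower}(i). We may thus assume $\kappa_n^*\to\infty$. Let $\mathcal C$ be the family of vertex sets whose size is within $(nr)^{2/3}$ of $nr$. By (B), $\log|\mathcal C|\le Cnr\log(1/r)$. Write $e(F,F')=\sum_{i\in F,j\in F'}A_{ij}$, and reject $H_0$ if
\[\frac{e(F,F)\,e(F^c,F^c)}{e(F,F^c)^2}>1+\frac\eta2\quad\text{for some }F\in\mathcal C .\]

Given $Z$, each of the three counts is once or twice a sum of independent Bernoulli variables, and has mean at least $cnbr^2$. Let $y_n=\eta(\kappa_n^*)^{-1/4}=o(\eta)$. By Chernoff's bound, the relative error of a count exceeds $y_n$ with probability at most
\[2\exp(-cnbr^2y_n^2)=2\exp\big\{-c\sqrt{\kappa_n^*}\,nr\log(1/r)\big\}.\]
So, with probability tending to one, all the relative errors are at most $y_n$ for all $F\in\mathcal C$.

The absence of diagonal entries changes the means by a factor $1+O(1/(nr))$. This is $1+o(\eta)$, because $\eta nr\ge c\eta^2br\ge c\kappa_n^*$. Under $H_0$, the ratio is therefore $1+o(\eta)$ uniformly over $\mathcal C$. Under $H_1$, the set $\{i:Z_i=1\}$ belongs to $\mathcal C$ with probability tending to one, and its ratio is $1+\eta+o(\eta)$. Both error probabilities tend to zero uniformly over $\mathcal W_n$.
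\qed

\end{document}
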